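# Local-to-Global Co-Clustering Under the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-clustering under the maximum norm asks to partition the rows and columns of a matrix, or all modes of an array, into given numbers of blocks so that every resulting cluster has a small range. We ask how well the optimal cost is determined by subarrays whose size depends only on the block numbers. The answer is: within a factor of 2 for matrices, and within a factor of 3 for arrays of every higher order. Both constants are best possible. The same constants govern approximability. For fixed block numbers we attain them in polynomial time, and with the block numbers as parameters we attain them up to any $\varepsilon>0$ in FPT time. Any smaller ratio is NP-hard to achieve once the block numbers are large enough constants.

## 1 Introduction

A co-clustering of a matrix consists of a partition of its rows and a partition of its columns. Each row block meets each column block in a *cluster*. Bulteau, Froese, Hartung, and Niedermeier [4] studied the exact complexity of minimizing the largest difference within a cluster. We consider their problem for arrays of any order $d\ge2$.

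> **Co-Clustering$_\infty$**
> **Input:** A numerical array $\mathcal A$ of order $d$ and positive integers $k_1,\dots,k_d$.
> **Task:** For each $u$, partition the indices of mode $u$ into at most $k_u$ blocks, minimizing the largest difference between two entries of a cluster.

The simplest evidence that an array has no good co-clustering is a small subarray that has none. Such evidence cannot be exact, because the problem encodes graph coloring, and a graph may be locally a forest and still have large chromatic number. This leads to our question.

> *If every small subarray has a co-clustering of cost $c$, what cost can be guaranteed for the whole array, with the same numbers of blocks?*

Clustering each mode separately introduces one error term per mode, so one might expect the answer to grow with $d$. We show that it is $\min\{d,3\}\cdot c$.

**Related Work.** The closest earlier work is [4]. It proves NP-hardness for $3\times3$ clusters over the alphabet $\{0,1,2\}$, which excludes approximation ratios below 2. It also observes that a row clustering of cost $c_1$ and a column clustering of cost $c_2$ combine to cost at most $c_1+c_2$. Together with the factor-2 algorithm of Gonzalez [10], this gives ratio 4 for matrices and, in the same way, ratio $2d$ for order $d$. The algorithms of Anagnostopoulos et al. [1] and Puolamäki et al. [13] for sum-type costs also treat the modes separately. So does their extension to tensors by Jegelka et al. [11], whose guarantee is linear in the order.

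Cost zero is analogous to the existence of a full homomorphism, for which obstructions of bounded size are known [7]. Our algorithms exploit that every tuple of indices carries a constraint. This feature also underlies the quasi-polynomial algorithms of Feder and Hell [6] and Anand et al. [2] for constraint satisfaction. We use local consistency games [8], the energy argument of weak regularity [9], and a list-shrinking scheme in the spirit of hypergraph containers [3, 14].

**Our Contributions.** Table 1 collects the results. The local-to-global theorem comes from comparing *two* locally consistent partial solutions, chosen so that they exhibit as many different pairs of labels as possible. The fixed-parameter algorithm replaces the single indices in this argument by sets of indices, which avoids enumerating small subarrays. The lower bound for matrices is essentially that of [4]. The lower bound 3 for tensors needs a new construction.

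*Table 1. The upper bounds hold for all block numbers. The last column gives block numbers for which the local-to-global factor is tight and every smaller approximation ratio is NP-hard. Here $K$ is an absolute constant.*

| Order | Local-to-global factor (Thm. 7) | Polynomial time, fixed block numbers (Cor. 9) | FPT time (Thm. 10) | Optimal when |
|---|---|---|---|---|
| $d=2$ | $2$ | $2$ | $2+\varepsilon$ | $k_1,k_2\ge3$ (Thm. 2) |
| $d\ge3$ | $3$ | $3$ | $3+\varepsilon$ | $k_1,k_2,k_3\ge K$ (Thm. 3) |

## 2 Formal Definitions and Preliminaries

We write $[m]=\{1,\dots,m\}$. Means and random choices are uniform. In algorithmic statements all inputs are rational.

**Problem Definition.** An array $\mathcal A$ of order $d\ge 2$ has disjoint nonempty finite index sets $V_1,\dots,V_d$, one for each *mode*. It has a real entry $a(e)$ at each *position* $e\in V_1\times\dots\times V_d$. Let $n$ be the number of indices and $N$ the number of positions. For block numbers $k_1,\dots,k_d$, put
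$$k=\max\{2,k_1,\dots,k_d\},\qquad \Delta=\sum_{u=1}^d k_u^2,\qquad \rho=\min\{d,3\}.$$

A *labeling* $\alpha$ is a partial map on the indices with $\alpha(i)\in[k_u]$ for $i\in V_u$. If all indices of a position $e$ are labeled, $\alpha(e)$ denotes the tuple of their labels. Positions with the same tuple form a *cluster*. The labeling is *valid* for $c$ if entries in a common cluster differ by at most $c$. A *co-clustering* is a labeling of all indices, and its *cost* is the least $c$ for which it is valid. Unlike [4], we allow empty blocks. This is immaterial when $k_u\le|V_u|$, since splitting a block never increases the cost.

Let $\operatorname{opt}(\mathcal A)$ be the minimum cost. Let $\operatorname{opt}_T(\mathcal A)$ be the maximum of $\operatorname{opt}(\mathcal B)$ over all subarrays $\mathcal B$ with at most $T$ indices in each mode. Clearly $\operatorname{opt}_T(\mathcal A)\le\operatorname{opt}(\mathcal A)$.

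Lower bounds pass to higher orders by adding modes with one index and one block. They pass to larger block numbers as follows.

**Observation 1.** *Obtain $\mathcal A'$ from $\mathcal A$ by adding one index to mode $u$, setting all new entries to $\max\mathcal A+3$, and increasing $k_u$ by one. Then $\operatorname{opt}_T(\mathcal A')\le\operatorname{opt}_T(\mathcal A)$. For $c<3$, we have $\operatorname{opt}(\mathcal A')\le c$ if and only if $\operatorname{opt}(\mathcal A)\le c$.*

*Proof.* Giving the new index its own block creates only constant clusters. At cost below 3, it cannot share a block with an old index. ∎

**Parameterized Algorithmics.** An algorithm runs in *FPT time* for given parameters if its running time is $f\cdot N^{O(1)}$, where $f$ is a computable function of the parameters and the exponent is an absolute constant.

## 3 Intractability Results

We first show that the factor $\rho$ cannot be improved, either in the local-to-global statement or algorithmically.

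### 3.1 Matrices

The construction below and its NP-hardness consequence are from [4]. We recall them in order to apply them to odd cycles.

**Theorem 2.** *Let $d=2$. If $k_1,k_2\ge2$, then for every $T$ some matrix has $\operatorname{opt}_T\le1$ and $\operatorname{opt}\ge2$. For fixed $k_1,k_2\ge3$, it is NP-hard to distinguish $\operatorname{opt}\le1$ from $\operatorname{opt}\ge2$.*

*Proof.* Given a graph, take a column for each vertex and a row for each edge. The row has a 0 at one endpoint, a 2 at the other, and 1 elsewhere. At cost below 2, the column labels form a proper coloring. Conversely, given a proper coloring, label each column by its color and each row by the color of its 0-column. Then cluster $(r,s)$ contains a 0 only if $r=s$, and a 2 only if $r\ne s$.

For block numbers $(3,3)$, this is a reduction from 3-Coloring. For $(2,2)$, use an odd cycle of length greater than $T$, in which any $T$ edges form a bipartite graph. Observation 1 covers larger block numbers. ∎

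### 3.2 Arrays of Higher Order

**Theorem 3.** *There is a constant $K$ such that the following hold for all fixed $d\ge3$ and $k_1,\dots,k_d$ with $k_1,k_2,k_3\ge K$.*

1. *It is NP-hard to distinguish $\operatorname{opt}\le1$ from $\operatorname{opt}\ge3$.*
2. *For every $T$, some array has $\operatorname{opt}_T\le1$ and $\operatorname{opt}\ge3$.*

*For $d=3$ and $k_1=k_2=k_3=K$, the alphabet $\{0,1,2,3\}$ suffices.*

We rely on two published results. Krokhin, Opršal, Wrochna, and Živný [12] proved that, for every $q\ge4$, it is NP-hard to distinguish $q$-colorable graphs from graphs that are not $\bigl(\binom q{\lfloor q/2\rfloor}-1\bigr)$-colorable. Erdős [5] proved that there are graphs whose girth and chromatic number are both arbitrarily large.

The construction needs three lemmas. For ordered pairs $w,w'$, let $s(w,w')\in\{1,2,\infty\}$ be the first coordinate in which they differ, with $s(w,w)=\infty$. The *pattern* of a triple of pairs $(w_1,w_2,w_3)$ is
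$$\bigl(s(w_1,w_2),\ s(w_1,w_3),\ s(w_2,w_3)\bigr).$$
Let $\Pi$ be the set of patterns of triples from $\{0,1\}^2$, with repetitions allowed. It consists of $(\infty,\infty,\infty)$ and all permutations of $(1,1,2)$, $(1,1,\infty)$, and $(2,2,\infty)$.

A triple of pairs of vertices of a graph is *tied* if any two distinct pairs in it have adjacent vertices in the first coordinate where they differ. A proper coloring, applied coordinatewise, preserves the pattern of a tied triple.

**Lemma 4.**

1. *For the pattern $\sigma$ of any triple of pairs, some $\pi\in\Pi$ differs from $\sigma$ in all three coordinates.*
2. *Let a graph with vertex set $W$ have chromatic number greater than $M$. In every coloring of $W^2$ with $M$ colors, some color class contains tied triples of all patterns in $\Pi$.*

*Proof.* (1) If $\sigma$ contains no $\infty$, take $(\infty,\infty,\infty)$. If $\sigma=(\infty,\infty,\infty)$, take $(1,1,2)$. Otherwise exactly two of the pairs are equal, so up to permutation $\sigma$ is $(1,1,\infty)$ or $(2,2,\infty)$. Take $(2,\infty,2)$ or $(1,\infty,1)$, respectively.

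(2) For each vertex $v$ there is an edge $\{v',v''\}$ such that $(v,v')$ and $(v,v'')$ have the same color. Assign this color to $v$. Two adjacent vertices receive the same color. All triples from their four pairs are tied, and these triples realize the same patterns as triples from $\{0,1\}^2$. ∎

The next two lemmas use standard constructions: a greedy hypergraph of high girth and a random disperser.

**Lemma 5.** *For every $p\ge2$ there are a set $\Lambda$ of size $432p^8$, divided into $p$ parts, and a family $\mathcal T$ of $3|\Lambda|$ subsets, called types, with the following properties.*

1. *Each type $P$ has exactly one element $P[g]$ in each part $g$.*
2. *For distinct types $P,P'$ there is a part $b(P,P')$ such that, whenever some type contains both $P[g]$ and $P'[g']$, we have $b(P,P')\in\{g,g'\}$.*

*Proof.* Give each part $m=432p^7$ elements. Call two elements adjacent if they lie in a common type. Add types one at a time, each time choosing elements that have pairwise distance at least four and lie in fewer than $6p$ earlier types.

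While there are fewer than $3pm$ types, fewer than $m/2$ elements of any part lie in $6p$ types. Each element already chosen for the new type excludes at most $(6p^2)^3$ further elements. Since $p(6p^2)^3=m/2$, a choice is always available.

The incidence graph of elements and types has no cycle of length at most eight: the type added last on such a cycle would contain two elements that were at distance at most three. Hence there is at most one path of length at most four from $P$ to $P'$. If there is one, let $b(P,P')$ be the part of its first element of $\Lambda$. Otherwise choose $b(P,P')$ arbitrarily. If a type $Q$ contains $P[g]$ and $P'[g']$, then the walk $P,P[g],Q,P'[g'],P'$ contains that path. This proves the second property. ∎

**Lemma 6.** *Let $E$ be a nonempty finite set and $C=5|E|^2$. There is a map $F:[C]^3\to E^3$ with the following property. For any partial maps $f_1,f_2,f_3:[C]\to E$, each defined on at least $C/2$ points, some $(t_1,t_2,t_3)$ satisfies*
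$$F(t_1,t_2,t_3)=(f_1(t_1),f_2(t_2),f_3(t_3)).$$

*Proof.* A random $F$ fails for fixed $f_1,f_2,f_3$ with probability at most $\exp(-C^3/(8|E|^3))=\exp(-25C|E|/8)$. There are at most $(|E|+1)^{3C}\le\exp(3C|E|)$ choices of the three maps. ∎

*Proof of Theorem 3.* By Observation 1 and the remark before it, it suffices to treat $d=3$ with block numbers $(K,K,K)$.

Apply Lemma 5 with $p=q^2$, indexing the parts by $[q]^2$. Apply Lemma 6 to the set $E$ of ordered pairs of distinct types. Put
$$K=C(|\Lambda|+1),\qquad M=(CK)^3.$$
Since $M$ is polynomial in $q$, we can fix $q\ge4$ with $\binom q{\lfloor q/2\rfloor}-1\ge M$. All objects chosen so far now have constant size.

**Construction.** Let $G$ be a graph with vertex set $W$. Each mode has *ordinary* indices $(t,Q,w)\in[C]\times\mathcal T\times W^2$ and *special* indices $(t,*)$ for $t\in[C]$. We call $t$ the *copy number*. A position containing a special index has entry 3 if its three copy numbers agree, and entry 0 otherwise.

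Now fix copy numbers $t_1,t_2,t_3$. Write $F(t_1,t_2,t_3)=((P_u,P'_u))_{u=1}^3$ and $b_u=b(P_u,P'_u)\in[q]^2$. By Lemma 4, choose $\pi\in\Pi$ differing in every coordinate from the pattern of $(b_1,b_2,b_3)$. Define
$$X=\{(P_1[g_1],P_2[g_2],P_3[g_3]) : (g_1,g_2,g_3)\text{ has pattern }\pi\},$$
and define $X'$ in the same way from $P'_1,P'_2,P'_3$. The entry at $((t_u,Q_u,w_u))_{u=1}^3$ is given by the first applicable rule:

- 3, if $Q_u=P_u$ for all $u$ and $(w_1,w_2,w_3)$ is tied with pattern $\pi$;
- 0, if $Q_u=P'_u$ for all $u$ and $(w_1,w_2,w_3)$ is tied with pattern $\pi$;
- 2, if $Q_1\times Q_2\times Q_3$ meets $X$;
- 1, otherwise.

The array can be computed in polynomial time.

**Claim.** *No product of three types meets both $X$ and $X'$. In particular, $X\cap X'=\emptyset$.*

Suppose that a product contains $(P_u[g_u])_u\in X$ and $(P'_u[g'_u])_u\in X'$. By Lemma 5, $b_u\in\{g_u,g'_u\}$ for each $u$. So one of the triples $(g_u)_u$ and $(g'_u)_u$ agrees with $(b_u)_u$ in two places. Its pattern $\pi$ then shares a coordinate with the pattern of $(b_u)_u$, a contradiction.

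**If $G$ is $q$-colorable, then $\operatorname{opt}\le1$.** Let $\chi$ be a proper coloring. Label $(t,Q,w)$ by $(t,Q[\chi(w)])$, and give each special index its own label. This uses at most $K$ labels per mode. Clusters involving a special index are constant.

Any other cluster has fixed copy numbers and a fixed triple $x\in\Lambda^3$, and each of its positions satisfies $x\in Q_1\times Q_2\times Q_3$. Since $\chi$ preserves patterns of tied triples, an entry 3 implies $x\in X$, and an entry 0 implies $x\in X'$. By the claim, the entries lie in $\{2,3\}$ if $x\in X$, in $\{0,1\}$ if $x\in X'$, and in $\{1,2\}$ otherwise.

**If $G$ is not $M$-colorable, then $\operatorname{opt}=3$.** Suppose that some co-clustering has cost below 3. Two indices of one mode with copy numbers $t\ne t'$ have different labels, since completing them by $(t,*)$ in both other modes gives entries 3 and 0. As $K\le C|\mathcal T|/2$, each mode has at least $C/2$ copies that use fewer than $|\mathcal T|$ labels.

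Fix $w\in W^2$. For each such copy $t$ of mode $u$, choose a pair $f_u(t)=(P,P')$ of distinct types such that $(t,P,w)$ and $(t,P',w)$ have the same label. Lemma 6 gives $t_1,t_2,t_3$, with $F(t_1,t_2,t_3)=((P_u,P'_u))_u$, such that $(t_u,P_u,w)$ and $(t_u,P'_u,w)$ share a label $r_u$ for each $u$. Color $w$ by $(t_1,t_2,t_3,r_1,r_2,r_3)$.

This colors $W^2$ with at most $M$ colors. Take the color class provided by Lemma 4. It contains a tied triple $(w_1,w_2,w_3)$ with the pattern $\pi$ belonging to its copy numbers. The positions $((t_u,P_u,w_u))_u$ and $((t_u,P'_u,w_u))_u$ both lie in cluster $(r_1,r_2,r_3)$. Their entries are 3 and 0, a contradiction.

Part 1 now follows from [12]. For part 2, take $G$ with chromatic number greater than $M$ and girth greater than $6T$. A subarray with at most $T$ indices per mode involves at most $6T$ vertices, which induce a forest. It is therefore a subarray of the array built from a $q$-colorable graph, and has optimum at most 1. ∎

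## 4 Tractability Results

We now prove the matching upper bounds. Sections 4.1 and 4.2 use only the triangle inequality, so they apply to entries from any metric space.

### 4.1 From Small Subarrays to the Whole Array

**Theorem 7.** *Let $h=d(\Delta+1)$ and $T=k^h$. Every array satisfies*
$$\operatorname{opt}(\mathcal A)\le\min\{d,3\}\cdot\operatorname{opt}_T(\mathcal A).$$

Fix $c\ge0$. A labeling is *0-safe* if it is valid for $c$. A labeling with domain $S$ is *$(t+1)$-safe* if it is valid and, for every index $i$, has a $t$-safe extension to $S\cup\{i\}$. Induction on $t$ shows that $(t+1)$-safe labelings are $t$-safe, and that restrictions of $t$-safe labelings are $t$-safe.

**Lemma 8.** *If the empty labeling is $h$-safe, then there is a co-clustering of cost at most $\rho c$.*

*Proof.* We maintain two labelings $\alpha,\beta$ with a common domain $S$, initially empty. Both are $t$-safe for $t=h-d|S|$. Put
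$$D_u=\{(\alpha(i),\beta(i)) : i\in S\cap V_u\}.$$
Let $L_\alpha(i)$ be the set of labels that $i$ receives in $(t-d)$-safe extensions of $\alpha$ to $S\cup\{i\}$. Define $L_\beta(i)$ likewise.

If some $i\in V_u$ has a pair $(r,r')\in L_\alpha(i)\times L_\beta(i)$ outside $D_u$, then $i\notin S$. Add $i$ to $S$ with $\alpha(i)=r$ and $\beta(i)=r'$, and recompute the lists. Each step adds a new pair, so $|S|\le\Delta$ and $t\ge d$ throughout. When the process stops,
$$L_\alpha(i)\times L_\beta(i)\subseteq D_u\qquad\text{for all }u\text{ and all }i\in V_u.\tag{1}$$

**Case 1: $d\ge3$.** For each index $i$ separately, let $y(i)$ be its label in a $(t-1)$-safe extension of $\alpha$. Then $y(i)\in L_\alpha(i)$.

Consider a position $e$. There is a $(t-d)$-safe extension $\beta'$ of $\beta$ to the indices of $e$. By restriction, $\beta'(i)\in L_\beta(i)$ for each of these indices. Applying (1) in every mode gives a position $\hat e$, with all indices in $S$, such that
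$$\alpha(\hat e)=y(e)\qquad\text{and}\qquad\beta(\hat e)=\beta'(e).$$
Validity of $\beta'$ gives $|a(e)-a(\hat e)|\le c$. If $y(e_1)=y(e_2)$, validity of $\alpha$ gives $|a(\hat e_1)-a(\hat e_2)|\le c$. Hence $y$ has cost at most $3c$.

**Case 2: $d=2$.** Take the label of each row from a $(t-1)$-safe extension of $\alpha$, and the label of each column from a $(t-1)$-safe extension of $\beta$. Let $(i,j)$ and $(i',j')$ lie in cluster $(r,s)$.

Extend $\beta$ first by $j\mapsto s$ and then to $i$, obtaining a $(t-2)$-safe labeling $\beta'$. By (1), some row $p\in S$ has $\alpha(p)=r$ and $\beta(p)=\beta'(i)$.

Extend $\alpha$ first by $i'\mapsto r$ and then to $j'$, obtaining a $(t-2)$-safe labeling $\alpha'$. By (1), some column $q\in S$ has $\alpha(q)=\alpha'(j')$ and $\beta(q)=s$.

The position $(p,q)$ shares a $\beta'$-cluster with $(i,j)$ and an $\alpha'$-cluster with $(i',j')$. Thus $|a(i,j)-a(i',j')|\le2c$. ∎

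*Proof of Theorem 7.* Let $c=\operatorname{opt}_T(\mathcal A)$. We claim that if a labeling is not $t$-safe, then there is a set of fewer than $k^t$ indices to which it has no valid extension.

For an invalid labeling the empty set works, which covers $t=0$. If a valid labeling is not $(t+1)$-safe, then for some index $i$ none of its at most $k$ extensions to $i$ is $t$-safe. Take $i$ together with the sets for these extensions. This gives at most $1+k(k^t-1)<k^{t+1}$ indices and proves the claim.

Every set of at most $T$ indices has a valid labeling, by the choice of $c$. So the empty labeling is $h$-safe, and Lemma 8 applies. ∎

### 4.2 Polynomial-Time Approximation

**Corollary 9.** *A co-clustering of cost at most $\rho\cdot\operatorname{opt}(\mathcal A)$ can be computed in $(kn)^{O(d\Delta)}N^{O(1)}$ time.*

*Proof.* For $t\le h$, the definition of $t$-safety can be evaluated recursively in $(kn)^{O(h)}N^{O(1)}$ time. Among the at most $N^2$ distances between entries, find the least $c$ for which the empty labeling is $h$-safe. Then $c\le\operatorname{opt}(\mathcal A)$, because a valid co-clustering and all its restrictions are $t$-safe for every $t$. Now run the construction of Lemma 8. ∎

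### 4.3 Fixed-Parameter Tractability

At an arbitrarily small loss, the exponent can be made independent of the block numbers and the order.

**Theorem 10.** *For every $\varepsilon>0$, a co-clustering of cost at most $(\rho+\varepsilon)\operatorname{opt}(\mathcal A)$ can be computed deterministically in $f(k,d,\varepsilon)\cdot N^{O(1)}$ time.*

We start with a lemma on boxes that almost avoid a function of large mean. Its proof uses an energy argument as in [9]. It matters that the density of the output sets does not depend on $\eta$.

**Lemma 11.** *For $d\ge1$ and rational $\gamma,\eta\in(0,1)$ there are computable $\delta>0$ and $B$ with the following property. Given $\varphi:R_1\times\dots\times R_d\to[0,1]$ of mean at least $\gamma$, one can compute, in FPT time for the parameters $d,\gamma,\eta$, at most $B$ pairs $(u,R')$ such that:*

1. *Each pair has $R'\subseteq R_u$ and $|R'|\ge\gamma4^{-d}|R_u|$.*
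2. *If $Y_u\subseteq R_u$ for all $u$ and $\varphi\cdot\mathbf 1_{Y_1\times\dots\times Y_d}$ has mean at most $\delta$, then some pair has $|R'\cap Y_u|\le\eta|R'|$.*

*Proof.* We use induction on $d$. For $i\in R_1$, let $\varphi_i$ be $\varphi$ with its first argument fixed to $i$. Let $R^*$ consist of those $i$ for which $\varphi_i$ has mean at least $\gamma/2$. Then $|R^*|\ge\gamma|R_1|/2$. Output $(1,R^*)$.

Suppose that $Y_1,\dots,Y_d$ satisfy the hypothesis of part 2 and that this pair does not suffice. Then $Y=Y_1\cap R^*$ has more than $\lambda|R_1|$ elements, where $\lambda=\eta\gamma/2$. The function $\psi=|Y|^{-1}\sum_{i\in Y}\varphi_i$ has mean at least $\gamma/2$, while $\psi\cdot\mathbf 1_{Y_2\times\dots\times Y_d}$ has mean at most $\delta/\lambda$. For $d=1$ this is impossible if we set $\delta=\lambda\gamma/4$.

For $d>1$, let $\delta'$ be the constant for $(d-1,\gamma/4,\eta)$. Put $\delta=\lambda\delta'/2$ and $\xi=\min\{\delta'/2,\gamma/4\}$. Take the mean of the product as inner product. It suffices to compute, without knowing $Y$, boundedly many $[0,1]$-valued functions of which one is within distance $\xi$ of $\psi$. Indeed, that function has mean at least $\gamma/4$, and its product with $\mathbf 1_{Y_2\times\dots\times Y_d}$ has mean at most $\delta'$. We then apply induction to every listed function of mean at least $\gamma/4$ and output all resulting pairs.

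Put $\theta=\lambda\xi/2$ and start with the subspace $H=\{0\}$. Let $w_i$ be the component of $\varphi_i$ orthogonal to the current $H$. While some $j$ satisfies $\operatorname{mean}_i\langle w_i,w_j\rangle^2>\theta^4$, enlarge $H$ by $w_j$. Since $\|w_j\|\le1$, each step lowers $\operatorname{mean}_i\|w_i\|^2$ by more than $\theta^4$. Hence $\dim H\le\theta^{-4}$. At the end, the Cauchy–Schwarz inequality gives
$$\Bigl\|\frac1{|Y|}\sum_{i\in Y}w_i\Bigr\|^2\le\lambda^{-2}\operatorname*{mean}_{i,j\in R_1}|\langle w_i,w_j\rangle|\le\lambda^{-2}\theta^2=\frac{\xi^2}4.$$
So $\psi$ is within $\xi/2$ of the unit ball of $H$. Take a $(\xi/2)$-net of this ball from a rational grid in the computed orthogonal basis. Truncating its functions to $[0,1]$ does not increase their distance from $\psi$ and yields the required list. ∎

*Proof of Theorem 10.* Cost zero is handled by grouping identical slices. Otherwise, try every positive distance $c_0$ between entries as the optimum. Round all entries down to multiples of $\varepsilon c_0/3$. For the right $c_0$, this gives at most $k^d(3/\varepsilon+2)$ distinct values, and we skip $c_0$ if there are more.

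Put $c=(1+\varepsilon/3)c_0$. Following [4], enumerate *cluster boundaries*: assign to each label tuple $x$ a closed interval $U_x$ of length $c$ starting at a rounded value. For one of these choices, some co-clustering $z$ satisfies
$$a(e)\in U_{z(e)}\qquad\text{for all positions }e.$$
For this choice we find a co-clustering of cost at most $\rho c$. The labeling $z$ appears only in the analysis. The running-time bound will hold for every choice, and we finally output the best co-clustering found.

Set
$$\gamma_t=\tfrac12(2dk^2)^{-t},\qquad\gamma=\gamma_{\Delta+1},\qquad\mu=\gamma4^{-d},\qquad\eta=\mu^k/(2k).$$

**Anchors.** An *anchor* $(R_s,y_s,x_s)$ consists of a nonempty set of indices of one mode, a *first label* $y_s$, and a *second label* $x_s$. It plays the role of an element of $S$ in Lemma 8. Our recursive procedure receives $t$ anchors, no two of which have the same mode and the same label pair. Thus $t\le\Delta$. Let $D_u$ be the set of pairs $(y_s,x_s)$ of the anchors in mode $u$.

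A *clash* consists of $d$ labeled indices of the following kind:

- for $d\ge3$, the indices of a position $e$, with a label tuple $y$ such that $a(e)\notin U_y$;
- for $d=2$, two equally labeled rows that differ by more than $c$ in some column.

No clash agrees with $z$. A label $y$ is *blocked* at an index $i$ if there are $d-1$ anchors with the following property: $i$ with label $y$, together with independent random elements of these anchors carrying their first labels, forms a clash with probability greater than $\gamma$.

A tuple $\tau\in R_1\times\dots\times R_t$ is *true* if $z(\tau_s)=x_s$ for all $s$. An *atom* is a function of $\tau$ of the form $\mathbf 1[a(e)\in U_x]$, where $x$ is fixed and each coordinate of $e$ is a fixed index or some $\tau_s$.

The procedure returns one of three objects.

- A co-clustering of cost at most $\rho c$.
- A *splitter*: a family of pairs $(s,R')$ with $R'\subseteq R_s$ and $|R'|\ge\mu|R_s|$, such that for at least one pair, $z$ uses label $y_s$ at most $\eta|R'|$ times on $R'$.
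- A *filter*: a sum $\Phi$ of atoms that has mean at most $\gamma_t$ and is at least 1 on every true tuple.

Splitters are evidence against the first labels, and filters are evidence against the second labels. For $t=0$ neither exists: there are no pairs $(s,R')$, and the empty tuple is true while $\gamma_0<1$. Hence the call without anchors returns the desired co-clustering.

**Step 1: Lists.** Start with $L(i)=[k_u]$ for $i\in V_u$. Whenever we delete $x$ from $L(i)$, we store a *reason* $\Phi_{i,x}$. This is a sum of atoms with mean at most $2\gamma_{t+1}$ which, if $z(i)=x$, is at least 1 on all true tuples.

For each $i$ and $x$, consider every choice of one anchor from each other mode. Form the atom whose position consists of $i$ and the corresponding $\tau_s$, and whose labels are $x$ and the corresponding $x_s$. If its mean is at most $\gamma$, delete $x$ from $L(i)$ with this atom as the reason.

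Call $i\in V_u$ *settled* if some label $y$ that is not blocked at $i$ satisfies $\{y\}\times L(i)\subseteq D_u$. Settled indices stay settled when lists shrink.

**Step 2: Settling the indices.** While unsettled indices remain, perform the following *round*. Group them by their mode, their list, and the information which anchors block which labels. Let $R$ be a largest group, say in mode $u$. Build a tree of subsets with root $R$. For $y=1,\dots,k_u$, process each node $R^\circ$ at depth $y-1$ as follows.

- **(a) Label $y$ is blocked on $R$.** Apply Lemma 11 to the clash indicator on the product of $R^\circ$ and the $d-1$ blocking anchors. This indicator has mean greater than $\gamma$. It vanishes on the box of indices to which $z$ gives the respective labels.
- **(b) Label $y$ is not blocked on $R$.** As $R$ is unsettled, its list contains some $x$ with $(y,x)\notin D_u$. Recurse with the additional anchor $(R^\circ,y,x)$. If the result is a co-clustering, return it. If it is a filter $\Phi$, delete $x$ from $L(i)$ for every $i\in R^\circ$ such that $\Phi(\cdot,i)$ has mean at most $2\gamma_{t+1}$, with reason $\Phi(\cdot,i)$, and end the round. By Markov's inequality, this affects at least half of $R^\circ$.

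In (a), and in (b) when the result is a splitter, we obtain subsets of $R^\circ$ and subsets of the old anchors. The former become the children of $R^\circ$, and the latter are collected. If the tree is completed, return the pairs collected in this round.

These pairs form a splitter. Otherwise, every node at depth $y-1$ would have a child $R'$ on which $z$ uses $y$ at most $\eta|R'|$ times. Following such children to depth $k_u$ gives a set of size at least $\mu^k|R|$ on which every label occurs at most $\eta|R|$ times. This contradicts $k\eta<\mu^k$.

**Step 3: Output.** Once all indices are settled, fix for each $i$ a label $y(i)$ witnessing this. For $j\in V_d$, call a label in $L(j)$ *supported* if every position $e$ with last index $j$ has a label tuple $x$, taken from the lists of its indices and ending in that label, with $a(e)\in U_x$.

Suppose that some $j$ has no supported label. Let $J$ consist of $j$ and the indices of one offending position for each label in $L(j)$. Then $|J|\le dk$, and some $i\in J$ has $z(i)\notin L(i)$. Return
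$$\Phi=\sum_{i\in J}\ \sum_{x\notin L(i)}\Phi_{i,x}.$$
It is at least 1 on true tuples and has mean at most $2dk^2\gamma_{t+1}=\gamma_t$, so it is a filter.

Now suppose that every $j\in V_d$ has a supported label.

*If $d\ge3$, return $y$.* Given $e=(i_1,\dots,i_d)$, take a tuple $x$ from the lists with $a(e)\in U_x$. For each $u<d$, the index $i_u$ is settled, so some anchor of mode $u$ has $y(i_u)$ as its first label and the $u$-th coordinate of $x$ as its second. Let $\hat e$ consist of independent random elements of these anchors and of $i_d$. Since the last coordinate of $x$ survived Step 1 and $y(i_d)$ is not blocked,
$$\Pr[a(\hat e)\in U_x]>\gamma\ge\Pr[a(\hat e)\notin U_{y(e)}].$$
Thus $U_x$ meets $U_{y(e)}$, and $a(e)$ is within $c$ of $U_{y(e)}$. The cost is at most $3c$.

*If $d=2$, label the rows by $y$ and the columns by supported labels.* Let $(i,j)$ and $(i',j')$ lie in cluster $(r,x')$. Choose $x\in L(i)$ with $a(i,j)\in U_{(x,x')}$. Some row anchor has labels $(r,x)$. Let $p$ be a random row of it. Since $x'\in L(j')$, we have $a(p,j')\in U_{(x,x')}$ with probability greater than $\gamma$. Since $r$ is not blocked at $i'$, we have $|a(p,j')-a(i',j')|>c$ with probability at most $\gamma$. So for some $p$, the entry $a(p,j')$ is within $c$ of both $a(i,j)$ and $a(i',j')$. The cost is at most $2c$.

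**Running time.** Call a quantity *bounded* if it is at most a computable function of $k$ and $d$. If the families from Lemma 11 and from deeper calls have size at most $B'$, then a round processes at most $k(B')^{k-1}$ nodes and collects at most $k(B')^k$ pairs. By downward induction on $t$, all trees and splitters have bounded size. Filters have at most $(dk^2)^{\Delta+1}$ atoms. Each atom depends on at most one variable per mode, so its mean is an average over at most $N$ positions.

The number of groups in a round is bounded. A round that does not return shortens at least $\mu^k|R|/2$ lists of unsettled indices. It therefore reduces
$$\sum_{i\text{ unsettled}}(|L(i)|+1)$$
by a positive fraction depending only on $k$ and $d$. Hence each call makes at most $g\log n$ recursive calls, for a bounded $g$. The recursion depth is at most $\Delta$, and $(g\log n)^{\Delta+1}\le g'n$ for a bounded $g'$. All remaining work in a call takes FPT time. None of these bounds uses the existence of $z$. ∎

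## 5 Conclusion

Subarrays of bounded size determine the optimal cost of a co-clustering within a factor of $\min\{d,3\}$. For sufficiently large fixed block numbers, this is also the exact threshold of polynomial-time approximability unless P = NP. In particular, the loss increases from matrices to arrays of order three and does not increase afterwards.

Several questions remain. Our subarray size $k^{d(\Delta+1)}$ is exponential in the block numbers, and we do not know whether polynomial size suffices. We also do not know whether the $\varepsilon$ in Theorem 10 can be removed, or how far its very large parameter dependence can be reduced. Finally, the constant $K$ in Theorem 3 is large. Our results do not determine the best ratio for tensors with few blocks per mode, or for matrices with two row blocks and at least three column blocks.
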